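\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate,algorithm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}

\title{Standard quadratic programming over symmetric cones: an algorithm and lower bounds under the exponential time hypothesis}
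\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this paper, we study the minimization of a quadratic form over a compact slice of a symmetric cone.
This is the subproblem in the subgradient algorithm of Nishijima, Poirion, and Takeda for copositive programming, and they left open how to solve it over general symmetric cones.
For a symmetric cone $\bbK$ of dimension $d$, we define a product $\beta(\bbK)$, to which an irreducible factor of dimension $n$ contributes $2n$ if it is a second-order cone and $2^n$ otherwise.
We give a randomized algorithm that finds an $\epsilon$-optimal point in time polynomial in $\beta(\bbK)$, the input length, and $\log(1/\epsilon)$.
Conversely, we show that the problem over any $\bbK$ encodes 3-SAT formulas of size $\Omega(\log\beta(\bbK))-O(\log d)$.
Under the randomized exponential time hypothesis, no algorithm can therefore replace $\beta^{O(1)}$ by $\beta^{o(1)}$ along any efficiently constructible sequence of cones $\bbK_n$ with $\log\beta(\bbK_n)=\Theta(n)$ and dimension $2^{o(n)}$.
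In particular, the hypothesis excludes time $2^{o(\rho^2)}$ for the positive semidefinite cone of rank $\rho$, whereas $2^{O(\rho)}$ suffices for the orthant of the same rank.
This bound uses exponentially small $\epsilon$; for inverse-polynomial $\epsilon$ we obtain the exponent $\rho^{2-o(1)}$.
Unconditionally, the largest possible number of strict local minimizers lies between $\beta(\bbK)^{1/512}/(4d)$ and $\beta(\bbK)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A standard quadratic programming problem over a symmetric cone $\bbK$ asks for the minimum of a quadratic form on a compact slice of $\bbK$.
It is the separation problem for the copositive cone over $\bbK$.
Nishijima, Poirion, and Takeda~\cite{NPT} showed that $O(\epsilon^{-2})$ approximate solutions of such problems suffice to solve a copositive programming problem to accuracy $\epsilon$.
For the nonnegative orthant, they described exact and inexact solvers for the subproblem.
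For general symmetric cones, they left its global solution open and suggested combining bisection with a recursive copositivity test of the kind studied by Orlitzky~\cite{Orlitzky}; see \cite[Section~4.3]{NPT}.
How far their algorithm extends thus depends on the cost of this subproblem.

The two familiar cases suggest that the cost might be governed by the rank of the cone.
Over $\bbR_+^n$, which has rank $n$, the problem is NP-hard~\cite{MK}, but it has a mixed-integer linear formulation with $n$ binary variables~\cite{GY}.
It has at most $2^n$ strict local minimizers, and exponentially many can occur~\cite{BSU}.
Over a second-order cone, which has rank two, it is the trust-region subproblem.
Whatever the dimension, that problem can be solved in polynomial time and has at most one local minimizer that is not global~\cite{Martinez}.

For other cones, the available bounds are far apart.
General methods of real algebraic geometry~\cite{Renegar} take time $2^{O(d)}$ in dimension $d$.
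For a product of $k$ second-order cones, methods for few quadratic constraints~\cite{Barvinok,GP} apply, and the latter gives $d^{O(k)}$.
The best lower bound that we know of comes from embedding an orthant, and under the exponential time hypothesis (ETH) its exponent is only the rank.
Related hardness results concern quadratic optimization over Grassmannians~\cite{LLY} and norm maximization over polytopes of small dimension~\cite{KKW}.
The semidefinite representability of copositive cones over symmetric cones is studied in \cite{Nishijima}.

In this paper, we identify the quantity that governs the cost.
Let $\bbK_1,\dots,\bbK_J$ be the irreducible factors of $\bbK$, let $d_i$ be the dimension of $\bbK_i$, and let $\Lambda$ be the set of indices of the second-order factors.
We define
\begin{equation}
\beta(\bbK)\coloneqq\prod_{i\in\Lambda}(2d_i)\prod_{i\notin\Lambda}2^{d_i}. \label{eq:beta}
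\end{equation}
Our main result is a construction that works over every symmetric cone.
It yields a quadratic form with at least $\beta(\bbK)^{1/512}/(4d)$ isolated global minimizers (Theorem~\ref{thm:many}) and a reduction from 3-SAT formulas of size up to the logarithm of this number (Theorem~\ref{thm:reduction}).
In the other direction, there are never more than $\beta(\bbK)$ strict local minimizers (Proposition~\ref{prop:count}), and a randomized algorithm solves the problem to any prescribed accuracy in time polynomial in $\beta(\bbK)$ and the input length (Theorem~\ref{thm:alg}).
Under the randomized ETH and mild conditions on the sequence of cones, the exponent $\log\beta(\bbK)$ is optimal up to a constant factor (Theorem~\ref{thm:eth}).
Table~\ref{tab:compare} shows the main cases.

\begin{table}[tbp]
\centering
\caption{Order of the logarithm of the running time, ignoring factors polynomial in the input length.
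The input length includes $\log(1/\epsilon)$.
A lower bound $E$ means that the randomized ETH excludes the exponent $o(E)$, in the sense of Theorem~\ref{thm:eth}.
In the third row, $k\to\infty$.}
\medskip
\begin{tabular}{llll}
\hline
Cone & Earlier lower & Earlier upper & This paper (both)\\
\hline
$\bbR_+^n$ & $n$ & $n$ & $n$\\
$\calS_+^\rho$ & $\rho$ & $\rho^2$ & $\rho^2$\\
$(\bbL^n)^k$ & $k$ & $k\min\{n,\log(nk)\}$ & $k\log n$\\
General & rank & dimension & $\log\beta(\bbK)$\\
\hline
\end{tabular}
\label{tab:compare}
\end{table}

The exponent $\rho^2$ in the table is proved for exponentially small $\epsilon$.
Since a subgradient algorithm is meant for moderate accuracy, we also treat inverse-polynomial $\epsilon$.
There the exponent is $\rho^{2-o(1)}$ for the positive semidefinite cone and is unchanged for products of second-order cones.
The bounds hold already for copositive programming problems with one variable, so a different outer algorithm cannot avoid them.

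The main difficulty is to fit $\Omega(\rho^2)$ independent binary choices into a positive semidefinite matrix of order $\rho$.
Complementarity lets us impose one matrix product, and we use that product to simulate quadratically many scalar products.
The simulation comes from algebraic complexity theory.
Its approximate form is Strassen's degeneration of matrix multiplication to a diagonal tensor~\cite{Strassen}, and its exact form rests on the constructions of Behrend~\cite{Behrend} and Ruzsa and Szemer\'edi~\cite{RS}.
Our algorithm applies the solver of Safey El Din and Schost~\cite{SS} to a suitable form of the barrier equations of interior-point methods.
The factors $2d_i$ in its root count also appear in the work of Chu and Watterson~\cite{CW} on products of spheres.

The remaining sections are arranged as follows.
Section~\ref{sec:prelim} fixes the notation and states the results that we quote.
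In Section~\ref{sec:hard}, we construct the hard instances.
In Section~\ref{sec:alg}, we present the algorithm.
In Section~\ref{sec:copp}, we derive the consequences for copositive programming.
Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}
We write $[n]$ for $\{1,\dots,n\}$ and $\log$ for the binary logarithm.
Vectors and matrices are set in boldface, $\bm{e}_j$ is the $j$th unit vector, and $\bm{1}$ is the vector of ones.
The cone of real positive semidefinite matrices of order $\rho$ is $\calS_+^\rho$.

We refer to \cite{FK} for the following facts.
A symmetric cone $\bbK$ in a space $\bbV$ of dimension $d$ is a product of irreducible factors.
Each factor is the half-line $\bbR_+$ (rank one), a second-order cone
\begin{equation*}
\bbL^n\coloneqq\{(t,\bm{u})\in\bbR\times\bbR^{n-1}\mid t\ge\norm{\bm{u}}_2\},\qquad n\ge3
\end{equation*}
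(rank two), or a cone of positive semidefinite Hermitian matrices of order $\rho\ge3$ (rank $\rho$).
The matrices are real, complex, quaternionic, or, for $\rho=3$ only, octonionic.
The Jordan product is defined factorwise by ordinary multiplication, by $(t,\bm{u})\circ(t',\bm{u}')=(tt'+\bm{u}^\top\bm{u}',t\bm{u}'+t'\bm{u})$, and by $\bm{X}\circ\bm{Y}=(\bm{XY}+\bm{YX})/2$, respectively.
Its unit is denoted by $e$.
The inner product $\bullet$ is the dot product on factors of rank at most two and $\operatorname{Re}\operatorname{tr}(\bm{XY})$ on the others, and $\norm{\cdot}$ is its norm.
The map $y\mapsto\delta\circ y$ is self-adjoint.
It is positive semidefinite if and only if $\delta\in\bbK$, and positive definite if and only if $\delta$ is an interior point.
Moreover, $\bbK=\{y\circ y\mid y\in\bbV\}$.

For a self-adjoint linear transformation $Q$ on $\bbV$, let $q(\delta)\coloneqq\delta\bullet Q(\delta)$.
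The problem studied in this paper is
\begin{equation}
\gamma(Q)\coloneqq\min_{\delta\in\Delta}q(\delta),\qquad\Delta\coloneqq\{\delta\in\bbK\mid e\bullet\delta=1\}. \label{prob:stqp}
\end{equation}
Slices defined by other interior points are images of $\Delta$ under automorphisms of $\bbK$.
The copositive cone $\COP(\bbK)$ consists of those $Q$ with $\gamma(Q)\ge0$.
We have $\norm{\delta}\le\sqrt2$ on $\Delta$, and $e+v\in\bbK$ whenever $\norm{v}\le1/2$.
Every polynomial of degree at most two agrees on $\Delta$ with a quadratic form, which is obtained by multiplying its lower-order terms by powers of $e\bullet\delta$.

We use the real components of the vector and matrix entries as coordinates, so that $\circ$ and $\bullet$ have rational coefficients.
An instance consists of the list of factors, all the coefficients of $q$, and an accuracy $\epsilon\in(0,1)$.
The numbers are rational, and $\ell$ denotes the total bit length of the instance.
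Running times count bit operations.

Next, we recall two results on polynomial systems.
Consider $n$ real polynomial equations of degree at most two in $n$ variables.
Suppose that the variables are divided into groups of sizes $n_0,\dots,n_k$ and that the $i$th equation has degree at most $d_{ij}\le 2$ in the $j$th group.
Let $\Pi_i\coloneqq\sum_jd_{ij}z_j$.
For a polynomial $\Pi$ in $z_0,\dots,z_k$, let $\abs{\Pi}$ be the sum of the coefficients of those monomials in which every $z_j$ has exponent at most $n_j$.
A solution is \emph{nonsingular} if the Jacobian of the system is invertible there.

\begin{theorem}\label{thm:quoted}
\leavevmode
\begin{enumerate}[(a)]
\item {\rm(Multihomogeneous B\'ezout bound~\cite{MS})}
The system has at most $\abs{\prod_i\Pi_i}$ nonsingular complex solutions.
\item {\rm(\cite[Theorem~1]{SS})}
For rational coefficients, a randomized algorithm returns a rational univariate parametrization of the set of nonsingular complex solutions with probability at least $21/32$.
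Its running time is polynomial in the bit length of the system and in $\abs{\prod_i\Pi_i}+\sum_h\abs{\prod_{i\ne h}\Pi_i}$.
\end{enumerate}
\end{theorem}

From such a parametrization, real root isolation gives approximations of all real solutions in time polynomial in its size and in the number of bits required~\cite{BPR}.
We also use Milnor's bound~\cite{Milnor}: a subset of $\bbR^n$ defined by equations of degree at most two has at most $3^n$ connected components.

Finally, a set $E\subseteq[m]^2$ is \emph{corner-free} if it contains no triple $(i,j)$, $(i,j+h)$, $(i+h,j)$ with $h\ne0$.
Behrend's construction~\cite{Behrend} gives, in time polynomial in $m$, a subset of $\{0,\dots,\lfloor m/2\rfloor\}$ of size $m2^{-O(\sqrt{\log(2m)})}$ with no nontrivial three-term arithmetic progression.
The pairs $(i,j)$ for which $i-j$ lies in this subset form a corner-free set $E$ with
\begin{equation}
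\abs{E}\ge m^2\,2^{-C_0\sqrt{\log(2m)}}, \label{eq:behrend}
\end{equation}
where $C_0>0$ is an absolute constant.

\section{Hard instances over symmetric cones}\label{sec:hard}
In this section, we construct nonnegative quadratic polynomials whose zeros represent sign vectors.
Sections~\ref{subsec:soc} and \ref{subsec:psd} treat three special cones, and Section~\ref{subsec:general} combines them.
Throughout, $d$ is the dimension of the cone over which the final instance is posed, and
\begin{equation*}
\theta\coloneqq\frac1{30d}.
\end{equation*}

\begin{definition}\label{def:enc}
Let $\bbK'$ be a symmetric cone in a space $\bbV'$, with unit $e$.
An \emph{$N$-bit encoding over $\bbK'$ with margin $\eta\in(0,1]$} consists of a polynomial $p$ of degree at most two that is nonnegative on $\bbK'$ and a linear map $\bm{x}\colon\bbV'\to\bbR^N$ with the following properties.
\begin{enumerate}[(a)]
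\item The polynomial $p$ has exactly $2^N$ zeros in $\bbK'$.
They can be indexed as $\delta^{\bm\sigma}$, $\bm\sigma\in\{\pm1\}^N$, so that $\norm{\bm{x}(\delta^{\bm\sigma})-\bm\sigma}_\infty\le3\theta$ and $e\bullet\delta^{\bm\sigma}\le\dim\bbV'$.
\item If $\delta\in\bbK'$, $e\bullet\delta\le d$, and $p(\delta)\le\eta^2$, then $\norm{\bm{x}(\delta)-\bm\sigma}_\infty\le3\theta$ for some $\bm\sigma\in\{\pm1\}^N$.
\end{enumerate}
\end{definition}

\subsection{Half-lines and second-order cones}\label{subsec:soc}
\begin{lemma}\label{lem:orthant}
There is a $1$-bit encoding over $\bbR_+^2$ with margin $\theta$.
\end{lemma}

\begin{proof}
For $(t,t')\in\bbR_+^2$, let $p\coloneqq tt'+(t+t'-1)^2$ and $x\coloneqq t-t'$.
The zeros are $(1,0)$ and $(0,1)$.
If $p\le\theta^2$, then $\min\{t,t'\}\le\theta$ and $\abs{t+t'-1}\le\theta$.
Hence $\abs{x}=t+t'-2\min\{t,t'\}$ is within $3\theta$ of $1$.
\end{proof}

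Two second-order cones can hold many more bits, because complementarity between them expresses an eigenvalue equation.

\begin{lemma}\label{lem:soc}
Let $N\ge1$ and $M\coloneqq2^N$.
There is an $N$-bit encoding over $\bbL^{M+1}\times\bbL^{M+1}$ with margin $\eta=\theta/(6Md)$.
\end{lemma}

\begin{proof}
Let $\bm{D}$ be the diagonal matrix with entries $1,\dots,M$, and list the sign vectors as $\bm\sigma_1,\dots,\bm\sigma_M$.
For $(t,\bm{u}),(t',\bm{u}')\in\bbL^{M+1}$, we define
\begin{equation*}
p\coloneqq(tt'-\bm{u}^\top\bm{u}')+(t-1)^2+\norm{\bm{u}'-\bm{Du}}_2^2+(\bm{1}^\top\bm{u}-1)^2,\qquad
\bm{x}\coloneqq\sum_{j=1}^Mu_j\bm\sigma_j.
\end{equation*}
All four terms of $p$ are nonnegative.
From $\norm{\bm{u}}_2\le t$ and $\norm{\bm{u}'}_2\le t'$, we obtain
\begin{equation}
\norm{t\bm{u}'-t'\bm{u}}_2^2\le2tt'(tt'-\bm{u}^\top\bm{u}'). \label{eq:parallel}
\end{equation}
At a zero of $p$, we therefore have $t=1$, $\bm{Du}=\bm{u}'=t'\bm{u}$, and $\bm{1}^\top\bm{u}=1$.
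Thus the zeros are exactly the points $((1,\bm{e}_j),(j,j\bm{e}_j))$ for $j\in[M]$, which proves property~(a).

Suppose that $t+t'\le d$ and $p\le\eta^2$.
By \eqref{eq:parallel},
\begin{equation*}
\norm{\bm{Du}-t'\bm{u}}_2\le\norm{\bm{Du}-\bm{u}'}_2+\abs{1-t}\norm{\bm{u}'}_2+\norm{t\bm{u}'-t'\bm{u}}_2\le4d\eta.
\end{equation*}
Let $j$ be an element of $[M]$ closest to $t'$.
For $i\ne j$, we have $\abs{i-t'}\ge1/2$, so $\abs{u_i}\le8d\eta$.
Together with $\abs{\bm{1}^\top\bm{u}-1}\le\eta$, this gives
\begin{equation*}
\norm{\bm{x}-\bm\sigma_j}_\infty\le\norm{\bm{u}-\bm{e}_j}_1\le16(M-1)d\eta+\eta\le3\theta.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The same argument shows that the form
\begin{equation*}
(tt'-\bm{u}^\top\bm{u}')+\norm{\bm{u}'-\bm{Du}}_2^2+(\bm{1}^\top\bm{u}-t)^2
\end{equation*}
has exactly $M+1$ zeros on the slice of $\bbL^{M+1}\times\bbL^{M+1}$, one of them with $t=0$.
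Hence the number of isolated global minimizers is unbounded already in rank four.
\end{remark}

\subsection{Positive semidefinite cones}\label{subsec:psd}
Let $m\ge1$.
We choose a set $E\subseteq[m]^2$ and a weight $\tau$ in one of two ways:
\begin{enumerate}[(I)]
\item $E=[m]^2$ and $\tau=\theta$;
\item $E$ is a corner-free set satisfying \eqref{eq:behrend} and $\tau=1$.
\end{enumerate}
The first choice gives more bits, and the second keeps all coefficients small.

For $\bm{x}\in\bbR^E$, we put $x_{ij}\coloneqq0$ for all integer pairs $(i,j)\notin E$.
Let $\bm{A}(\bm{x})$ be the $2m\times2m$ matrix with entries
\begin{equation*}
A(\bm{x})_{i+j,\,i}=A(\bm{x})_{i+j,\,m+j}\coloneqq\tau^{(i-j)^2}x_{ij}\qquad\text{for $(i,j)\in E$}
\end{equation*}
and zeros elsewhere.
These positions are distinct.
In the inner product of columns $i$ and $m+j$, row $i+j+h$ contributes $\tau^{(i-j-h)^2+(i-j+h)^2}x_{i,j+h}x_{i+h,j}$.
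Therefore, for $(i,j)\in E$,
\begin{equation}
\bigl(\bm{A}(\bm{x})^\top\bm{A}(\bm{x})\bigr)_{i,m+j}=\tau^{2(i-j)^2}F_{ij}(\bm{x}), \label{eq:product}
\end{equation}
where
\begin{equation*}
F_{ij}(\bm{x})\coloneqq x_{ij}^2+R_{ij}(\bm{x}),\qquad
R_{ij}(\bm{x})\coloneqq\sum_{h\ne0}\tau^{2h^2}x_{i,j+h}x_{i+h,j}.
\end{equation*}
In case~(I), the coefficients of $R_{ij}$ sum to at most $2\theta^2/(1-\theta^2)\le\theta$.
In case~(II), $R_{ij}$ vanishes identically.
One matrix product thus computes all the squares $x_{ij}^2$, approximately or exactly.

\begin{lemma}\label{lem:system}
If $\abs{F_{ij}(\bm{x})-1}\le\theta$ for all $(i,j)\in E$, then $\norm{\bm{x}-\bm\sigma}_\infty\le3\theta$ for some $\bm\sigma\in\{\pm1\}^E$.
Moreover, for each $\bm\sigma$, exactly one $\bm{x}$ with $\norm{\bm{x}-\bm\sigma}_\infty\le3\theta$ satisfies $F_{ij}(\bm{x})=1$ for all $(i,j)\in E$.
\end{lemma}

\begin{proof}
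We have $\abs{R_{ij}(\bm{x})}\le\theta\norm{\bm{x}}_\infty^2$.
Applying the hypothesis to a coordinate of largest absolute value gives $(1-\theta)\norm{\bm{x}}_\infty^2\le1+\theta$, so $\norm{\bm{x}}_\infty^2\le2$.
It follows that $\bigl\lvert\abs{x_{ij}}-1\bigr\rvert\le\abs{x_{ij}^2-1}\le3\theta$, which is the first claim.

On the cube $\norm{\bm{x}-\bm\sigma}_\infty\le3\theta$, the solutions are the fixed points of the map $T$ given by
\begin{equation*}
T(\bm{x})_{ij}\coloneqq\sigma_{ij}\sqrt{1-R_{ij}(\bm{x})}.
\end{equation*}
On this cube, $\norm{\bm{x}}_\infty\le1.1$, so $\abs{R_{ij}(\bm{x})}\le2\theta$ and $\abs{R_{ij}(\bm{x})-R_{ij}(\bm{x}')}\le3\theta\norm{\bm{x}-\bm{x}'}_\infty$.
The square root is $1$-Lipschitz on $[1/4,\infty)$.
Hence $T$ maps the cube into itself and is a contraction, so it has exactly one fixed point there.
\end{proof}

\begin{lemma}\label{lem:psd}
In both cases, there is an $\abs{E}$-bit encoding over $\calS_+^{4m}\times\calS_+^{4m}$ with margin $\eta=\theta\tau^{2m^2}/(7d)$.
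\end{lemma}

\begin{proof}
We partition the two matrices into blocks of order $2m$:
\begin{equation*}
\bm{X}=\begin{pmatrix}\bm{U}&\bm{Y}\\\bm{Y}^\top&\bm{W}\end{pmatrix},\qquad
\bm{X}'=\begin{pmatrix}\bm{W}'&\bm{Y}'\\(\bm{Y}')^\top&\bm{U}'\end{pmatrix}.
\end{equation*}
We define the linear map $\bm{x}$ by $x_{ij}\coloneqq\tau^{-(i-j)^2}Y_{i+j,i}$ for $(i,j)\in E$, and we let
\begin{align*}
p\coloneqq{}&\operatorname{tr}(\bm{XX}')+\fro{\bm{U}-\bm{I}}^2+\fro{\bm{U}'-\bm{I}}^2+\fro{\bm{Y}+\bm{Y}'}^2\\
&+\fro{\bm{Y}-\bm{A}(\bm{x})}^2+\sum_{(i,j)\in E}\bigl(W_{i,m+j}-\tau^{2(i-j)^2}\bigr)^2.
\end{align*}
Every term is nonnegative on the cone.

First, we determine the zeros.
If $p=0$, then $\bm{XX}'=\bm{O}$, $\bm{U}=\bm{U}'=\bm{I}$, and $\bm{Y}=-\bm{Y}'=\bm{A}(\bm{x})$.
The diagonal blocks of $\bm{XX}'$ then give $\bm{W}'=\bm{YY}^\top$ and $\bm{W}=\bm{Y}^\top\bm{Y}$, that is,
\begin{equation}
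\bm{X}=\begin{pmatrix}\bm{I}\\\bm{Y}^\top\end{pmatrix}\begin{pmatrix}\bm{I}&\bm{Y}\end{pmatrix},\qquad
\bm{X}'=\begin{pmatrix}-\bm{Y}\\\bm{I}\end{pmatrix}\begin{pmatrix}-\bm{Y}^\top&\bm{I}\end{pmatrix}. \label{eq:zeros}
\end{equation}
By \eqref{eq:product}, the last term of $p$ forces $F_{ij}(\bm{x})=1$ for all $(i,j)\in E$.
Conversely, every solution of these equations gives a zero through \eqref{eq:zeros} with $\bm{Y}=\bm{A}(\bm{x})$.
At such a zero,
\begin{equation*}
\operatorname{tr}\bm{X}+\operatorname{tr}\bm{X}'=4m+2\fro{\bm{Y}}^2\le4m+4(1.1)^2m^2\le4m(4m+1).
\end{equation*}
Property~(a) now follows from Lemma~\ref{lem:system}.

Next, suppose that $\operatorname{tr}\bm{X}+\operatorname{tr}\bm{X}'\le d$ and $p\le\eta^2$.
The matrices $\bm{X}$ and $\bm{X}'$ and all their blocks have spectral norm at most $d$.
Since $\fro{\bm{X}^{1/2}(\bm{X}')^{1/2}}^2=\operatorname{tr}(\bm{XX}')\le\eta^2$, we have $\fro{\bm{XX}'}\le d\eta$.
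In the identity
\begin{equation*}
\bm{W}-\bm{Y}^\top\bm{Y}=(\bm{Y}^\top\bm{Y}'+\bm{WU}')-\bm{Y}^\top(\bm{Y}+\bm{Y}')-\bm{W}(\bm{U}'-\bm{I}),
\end{equation*}
the first term on the right is a block of $\bm{XX}'$.
Hence $\fro{\bm{W}-\bm{Y}^\top\bm{Y}}\le3d\eta$.
In addition, $\fro{\bm{Y}^\top\bm{Y}-\bm{A}(\bm{x})^\top\bm{A}(\bm{x})}\le2d\eta+\eta^2\le3d\eta$.
Using \eqref{eq:product} and the last term of $p$, we obtain
\begin{equation*}
\tau^{2(i-j)^2}\abs{F_{ij}(\bm{x})-1}\le7d\eta=\theta\tau^{2m^2}\qquad\text{for all $(i,j)\in E$}.
\end{equation*}
Thus $\abs{F_{ij}(\bm{x})-1}\le\theta$, and Lemma~\ref{lem:system} gives property~(b).
\end{proof}

\subsection{General symmetric cones}\label{subsec:general}
We call a symmetric cone $\bbK'$, with unit $e'$, a \emph{retract} of $\bbK$ if there are linear maps $\iota$ and $\pi$ such that $\iota(\bbK')\subseteq\bbK$, $\pi(\bbK)\subseteq\bbK'$, $\pi\iota$ is the identity, and $e'\bullet\pi(\delta)=e\bullet\delta$ for all $\delta$.
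This relation is transitive and is preserved by products.
We need three examples.
\begin{enumerate}[(i)]
\item The half-line is a retract of every $\bbK$, with $\pi(\delta)=e\bullet\delta$ and $\iota(t)=te/(e\bullet e)$.
\item For $n'\le n$, the cone $\bbL^{n'}$ is a retract of $\bbL^n$, where $\pi$ deletes the last coordinates and $\iota$ appends zeros.
\item For $\rho\ge8m+1$, the cone $\calS_+^{4m}\times\calS_+^{4m}\times\bbR_+$ is a retract of every irreducible cone of rank $\rho$.
Here $\pi$ returns the real parts of two disjoint diagonal blocks and the sum of the remaining diagonal entries, and $\iota$ forms a block-diagonal matrix.
\end{enumerate}

Let $\rho$ be the largest rank of an irreducible factor of $\bbK$.
We define
\begin{equation*}
N_{\rm I}(\bbK)\coloneqq\frac{\log\beta(\bbK)}{512}-\log(4d),\qquad
N_{\rm II}(\bbK)\coloneqq\frac{\log\beta(\bbK)}{512\cdot2^{C_0\sqrt{\log\rho}}}-\log(4d).
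\end{equation*}

\begin{lemma}\label{lem:combine}
Given $\bbK$, one can construct in time polynomial in $d$ an integer $N\ge N_{\rm I}(\bbK)$, a polynomial $p$ of degree at most two that is nonnegative on $\bbK$, a linear map $\bm{x}\colon\bbV\to\bbR^N$, and a number $\eta>0$ such that the following statements hold on $d\Delta=\{\delta\in\bbK\mid e\bullet\delta=d\}$.
\begin{enumerate}[(a)]
\item The polynomial $p$ has exactly $2^N$ zeros, and for each $\bm\sigma\in\{\pm1\}^N$, one of them satisfies $\norm{\bm{x}(\delta)-\bm\sigma}_\infty\le3\theta$.
\item If $p(\delta)\le\eta^2$, then $\norm{\bm{x}(\delta)-\bm\sigma}_\infty\le3\theta$ for some $\bm\sigma\in\{\pm1\}^N$.
\end{enumerate}
If only $N\ge N_{\rm II}(\bbK)$ is required, then $1/\eta$ and the absolute values of all coefficients can be bounded by a polynomial in $d$.
\end{lemma}

\begin{proof}
Let $b_i\coloneqq\log\beta(\bbK_i)$.
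We divide the factors into three classes.

A factor of rank $\rho_i\ge9$ has the retract (iii) with $m=\lfloor(\rho_i-1)/8\rfloor\ge\rho_i/16$.
We set the half-line aside and apply case~(I) of Lemma~\ref{lem:psd}.
Since $b_i\le2\rho_i^2$, this gives $m^2\ge b_i/512$ bits.

Next, number the second-order factors so that $d_1\ge d_2\ge\dotsb$.
We set the first aside and pair the factors $2j$ and $2j+1$ for $j\ge1$.
By (ii) and Lemma~\ref{lem:soc}, this pair gives $\lfloor\log(d_{2j+1}-1)\rfloor\ge b_{2j+1}/3$ bits.
As the $b_i$ are nonincreasing on this class and at most $\log(2d)$, the class gives at least $(\sum_{i\in\Lambda}b_i-2\log(2d))/6$ bits.

Each remaining factor has $b_i\le120$.
We set one of them aside, retract the others to half-lines, and pair these.
If the class has $n$ factors, Lemma~\ref{lem:orthant} gives at least $(n-2)/2$ bits.

The total number $N$ of bits therefore satisfies
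\begin{equation*}
N\ge\frac1{512}\sum_ib_i-\frac13\log(2d)-1\ge N_{\rm I}(\bbK).
\end{equation*}
At least one cone has been set aside.
By (i), we retract the product of all the cones that were set aside or left unpaired to a single half-line.
We obtain a retract $\bbK'=\bbR_+\times\prod_a\bbK'_a$ of $\bbK$, where each $\bbK'_a$ carries an encoding $(p_a,\bm{x}_a)$.
Let $\pi_a$ be the corresponding component of $\pi$, and define
\begin{equation*}
p(\delta)\coloneqq\sum_ap_a(\pi_a\delta)+\norm{\delta-\iota\pi\delta}^2,\qquad
\bm{x}(\delta)\coloneqq(\bm{x}_a(\pi_a\delta))_a.
\end{equation*}
Let $\eta$ be the smallest margin, or $1$ if there is no encoding.
Statement~(b) follows from Definition~\ref{def:enc}(b).
A zero of $p$ in $d\Delta$ is the image under $\iota$ of a point $\delta'\in\bbK'$ with $e'\bullet\delta'=d$ at which all the $p_a$ vanish.
For any choice of zeros of the $p_a$, their total contribution to $e'\bullet\delta'$ is at most $\dim\bbK'\le d$.
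Hence exactly one value of the half-line coordinate completes this choice, which proves (a).

All numbers used have bit length polynomial in $d$.
For the last claim, we use case~(II) of Lemma~\ref{lem:psd} instead.
By \eqref{eq:behrend}, the number of bits decreases by a factor of at most $2^{C_0\sqrt{\log\rho}}$, and the powers of $\tau$ disappear.
\end{proof}

Taking the quadratic form that agrees with $p(d\delta)$ on $\Delta$, we obtain the first theorem.

\begin{theorem}\label{thm:many}
For every symmetric cone $\bbK$ of dimension $d$, there is an instance of \eqref{prob:stqp} whose set of global minimizers is finite and has at least $\beta(\bbK)^{1/512}/(4d)$ elements.
For $\bbK=\calS_+^\rho$ with $\rho\ge9$, there is an instance with exactly $2^{\lfloor(\rho-1)/8\rfloor^2}$ global minimizers.
\end{theorem}

We define the \emph{size} of a 3-SAT formula with $v$ variables and $w\ge1$ clauses as $v+2w$.

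\begin{theorem}\label{thm:reduction}
Given a symmetric cone $\bbK$ of dimension $d$ and a 3-SAT formula of size at most $N_{\rm I}(\bbK)$, one can compute $Q$ and $\epsilon>0$ in time polynomial in $d$ such that $\abs{q}\le1$ on $\Delta$ and
\begin{equation*}
\gamma(Q)\le-\epsilon\ \text{ if the formula is satisfiable},\qquad\gamma(Q)\ge\epsilon\ \text{ otherwise}.
\end{equation*}
If the size is at most $N_{\rm II}(\bbK)$, one can also ensure $\epsilon\ge d^{-C}$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We take $p$, $\bm{x}$, and $\eta$ from Lemma~\ref{lem:combine}.
We assign one coordinate of $\bm{x}$ to each variable and two further coordinates $y_j,y_j'$ to the $j$th clause.
With $+1$ standing for true, the three literals $l_{j1},l_{j2},l_{j3}$ of this clause are coordinates or their negatives.
Let
\begin{equation*}
c_j(\bm{x})\coloneqq l_{j1}+l_{j2}+l_{j3}+y_j+y_j'-1.
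\end{equation*}
On sign vectors, $c_j$ is an even integer, and the signs $y_j,y_j'$ can be chosen to make it zero if and only if the clause is satisfied.
On $d\Delta$, consider
\begin{equation*}
P(\delta)\coloneqq\eta^{-2}p(\delta)+\sum_{j=1}^wc_j(\bm{x}(\delta))^2-\frac12.
\end{equation*}

If the formula is satisfiable, all the $c_j$ vanish at some sign vector.
At the corresponding zero of $p$, we have $P\le w(15\theta)^2-1/2\le-1/4$, since $w\le\log\beta(\bbK)\le d$.
Now suppose that the formula is unsatisfiable.
If $p(\delta)>\eta^2$, then $P(\delta)\ge1/2$.
Otherwise, $\bm{x}(\delta)$ is within $3\theta$ of a sign vector, so $\abs{c_j(\bm{x}(\delta))}\ge2-15\theta\ge1$ for some $j$.
Again $P(\delta)\ge1/2$.

Take the quadratic form that agrees with $P(d\delta)$ on $\Delta$, and let $S$ be the sum of the absolute values of its coefficients.
We obtain $q$ by dividing this form by $S$, and we put $\epsilon\coloneqq1/(8S)$.
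All coordinates have absolute value at most $1$ on $\Delta$, so $\abs{q}\le1$ there.
With the second version of Lemma~\ref{lem:combine}, $S$ is bounded by a polynomial in $d$.
\end{proof}

\section{An algorithm for standard quadratic programming over symmetric cones}\label{sec:alg}
In this section, we show that $\beta(\bbK)$ also gives an upper bound.
Let $\Delta^\circ$ be the set of points of $\Delta$ in the interior of $\bbK$, and let $\omega\coloneqq e\bullet e\le d$.
A subscript $i$ denotes the component in the $i$th factor.
For $\delta_i=(t,\bm{u})$ in a second-order factor, we write $\hat\delta_i\coloneqq(t,-\bm{u})$, so that $\det\delta_i=\delta_i\bullet\hat\delta_i$ and $\delta_i^{-1}=\hat\delta_i/\det\delta_i$.
The barrier
\begin{equation*}
\varphi(\delta)\coloneqq-\frac12\sum_{i\in\Lambda}\ln\det\delta_i-\sum_{i\notin\Lambda}\ln\det\delta_i
\end{equation*}
has gradient $-\delta^{-1}$.
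On $\Delta^\circ$, it is nonnegative and tends to infinity at the boundary of $\bbK$.
For $\nu>0$ and $a\in\bbV$, we consider the function
\begin{equation*}
f(\delta)\coloneqq q(\delta)+a\bullet\delta+\nu\varphi(\delta)\qquad(\delta\in\Delta^\circ).
\end{equation*}
With the abbreviation $s\coloneqq2Q(\delta)+a-\lambda e$, a point $\delta\in\Delta^\circ$ is critical for $f$ if and only if $s=\nu\delta^{-1}$ for some $\lambda\in\bbR$.
It is \emph{nondegenerate} if the Hessian of $f$ restricted to $e^\perp$ is nonsingular.

We write these conditions as a polynomial system in $\delta$, $\lambda$, and one additional variable $\mu_i$ for each $i\in\Lambda$:
\begin{equation}
\begin{aligned}
&e\bullet\delta=1,\\
&\delta_i\circ s_i=\nu e_i&&\text{for $i\notin\Lambda$},\\
&s_i=\mu_i\hat\delta_i,\quad\delta_i\bullet s_i=\nu&&\text{for $i\in\Lambda$}.
\end{aligned}\label{eq:kkt}
\end{equation}
With $k\coloneqq\abs{\Lambda}$, there are $d+k+1$ equations and as many variables.
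The variables $\mu_i$ are what reduces the contribution of a second-order factor from $2^{d_i}$ to $2d_i$.

\begin{lemma}\label{lem:kkt}
The critical points of $f$ correspond bijectively to the real solutions of \eqref{eq:kkt} with $\delta\in\bbK$, and a critical point is nondegenerate if and only if the solution is nonsingular.
The system has at most $\beta(\bbK)$ nonsingular solutions.
For rational data, the algorithm of Theorem~\ref{thm:quoted}(b) runs on it in time polynomial in $\beta(\bbK)$ and its bit length.
\end{lemma}

\begin{proof}
Every solution satisfies $\delta\circ s=\nu e$.
If $\delta$ were on the boundary of $\bbK$, the spectral theorem would give a nonzero $c\in\bbK$ with $c\circ\delta=0$.
Then $0=(c\circ\delta)\bullet s=c\bullet(\delta\circ s)=\nu\,c\bullet e>0$, a contradiction.
Hence it suffices to consider interior points.

At such points, put $r\coloneqq s-\nu\delta^{-1}$ and $\zeta_i\coloneqq\mu_i-\nu/\det\delta_i$.
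The residuals of the equations of the $i$th factor are
\begin{equation*}
\delta_i\circ r_i\quad(i\notin\Lambda),\qquad(r_i-\zeta_i\hat\delta_i,\ \delta_i\bullet r_i)\quad(i\in\Lambda).
\end{equation*}
These are invertible linear functions of $r_i$ and of $(r_i,\zeta_i)$, because multiplication by $\delta_i$ is positive definite and $\delta_i\bullet\hat\delta_i>0$.
Their coefficients depend smoothly on $\delta$.
Thus \eqref{eq:kkt} has the same solutions as $(e\bullet\delta-1,r,\zeta)=0$, and the two Jacobians have the same rank at each solution.
The equations $\zeta=0$ only determine the $\mu_i$.
The Jacobian of the other equations with respect to $(\delta,\lambda)$ is, up to a sign, the bordered Hessian of $f$.
This proves the first sentence.

We group the variables into $(\delta,\lambda)$ and the single variables $\mu_i$.
With $D\coloneqq\sum_{i\notin\Lambda}d_i$, the product in Theorem~\ref{thm:quoted} is
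\begin{equation*}
z_0\,(2z_0)^{D+k}\prod_{i\in\Lambda}(z_0+z_i)^{d_i}.
\end{equation*}
The coefficient of $z_0^{d+1}\prod_{i\in\Lambda}z_i$ is $2^{D+k}\prod_{i\in\Lambda}d_i=\beta(\bbK)$.
If one linear factor is omitted, the monomials of degree at most one in each $z_i$, $i\in\Lambda$, have total coefficient at most $2^{D+k}\prod_{i\in\Lambda}(1+d_i)\le\beta(\bbK)^2$.
The remaining claims follow.
\end{proof}

The next lemma shows that a random $a$ with few bits removes all degeneracy.
The discretization argument follows Koiran~\cite{Koiran}.

\begin{lemma}\label{lem:generic}
Fix $Q$ and $\nu>0$, and let $Z$ be the set of $a\in\bbV$ for which $f$ has a degenerate critical point.
Then $Z$ has measure zero.
Moreover, let $\kappa>0$ and $M\coloneqq2^{17d}$.
If the coordinates of $a$ are independent and uniform on $\{\kappa j/M\mid j\in[M]\}$, then $a\in Z$ with probability at most $1/10$.
\end{lemma}

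\begin{proof}
The set $Z$ consists of the critical values of the smooth map $(\delta,\lambda)\mapsto\lambda e+\nu\delta^{-1}-2Q(\delta)$ from $\Delta^\circ\times\bbR$ to $\bbV$.
By Sard's theorem, it has measure zero.

By Lemma~\ref{lem:kkt}, $a\in Z$ if and only if there exist a real solution of \eqref{eq:kkt}, an element $y$ with $\delta=y\circ y$, and a unit vector in the kernel of the Jacobian.
When $a$ ranges over a line, these are equations of degree at most two in $3d+2k+3\le8d$ variables.
By Milnor's bound, $Z$ meets the line in a union of at most $3^{8d}$ intervals, some of which may be points.

For any interval, its probabilities under the uniform distribution on $[0,\kappa]$ and under the discrete distribution differ by at most $1/M$.
We start from the uniform distribution on $[0,\kappa]^d$ and make the coordinates discrete one at a time.
The probability of $Z$ is initially zero and increases by at most $d\,3^{8d}/M\le1/10$ in total.
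\end{proof}

\begin{proposition}\label{prop:count}
Problem~\eqref{prob:stqp} has at most $\beta(\bbK)$ strict local minimizers.
\end{proposition}

\begin{proof}
Take finitely many strict local minimizers and disjoint closed balls centered at them, such that each center is the only minimizer of $q$ on the part of $\Delta$ in its ball.
Each ball contains in its interior a point of $\Delta^\circ$ at which $q$ is smaller than its minimum on the part of $\Delta$ in the bounding sphere.
Since $\varphi\ge0$, the same strict inequality holds for $f$ when $\nu$ and $\norm{a}$ are small enough.
As $f$ tends to infinity at the boundary of $\bbK$, it then has a critical point inside each ball.
We fix such a $\nu$ and choose $a\notin Z$.
By Lemma~\ref{lem:kkt}, there are at most $\beta(\bbK)$ balls.
\end{proof}

\begin{algorithm}[t]
\caption{An algorithm for Problem~\eqref{prob:stqp}}
\label{alg:main}
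\begin{description}
\item[Input:] A symmetric cone $\bbK$, a rational $Q$, and a rational $\epsilon\in(0,1)$
\end{description}
\begin{enumerate}[(i)]
\item Compute a rational upper bound $B\ge1$ on the operator norm of $Q$.
Let $\xi\coloneqq\epsilon/(64B)$ and $\nu\coloneqq\epsilon\xi/(8\omega^2)$.
\item Draw $a$ as in Lemma~\ref{lem:generic} with $\kappa\coloneqq\epsilon/(48d)$, and apply Theorem~\ref{thm:quoted}(b) to \eqref{eq:kkt}.
\item For each real solution returned, compute a rational $\tilde\delta$ with $e\bullet\tilde\delta=1$ and $\norm{\tilde\delta-\delta}\le\xi/(2\omega)$, and form the candidate $(1-\xi)\tilde\delta+\xi e/\omega$.
\item Among $e/\omega$ and the candidates that lie in $\Delta$, return a point with the smallest value of $q$.
\end{enumerate}
\end{algorithm}

The resulting method is Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} runs in time $(\beta(\bbK)\ell)^{O(1)}$ and returns a rational $\delta\in\Delta$.
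With probability at least $1/2$, this point satisfies $q(\delta)\le\gamma(Q)+\epsilon$.
\end{theorem}

\begin{proof}
The system \eqref{eq:kkt} has bit length polynomial in $\ell$.
Membership of a rational $\delta$ in $\bbK$ is decided by testing whether $y\mapsto\delta\circ y$ is positive semidefinite.
The running time therefore follows from Lemma~\ref{lem:kkt}.

Since $\norm{\cdot}\le\sqrt2$ on $\Delta$, we have
\begin{equation}
\abs{q((1-\xi)\delta+\xi\delta')-q(\delta)}\le8B\xi=\frac\epsilon8\qquad\text{for all $\delta,\delta'\in\Delta$}. \label{eq:mix}
\end{equation}
Let $\delta^*$ minimize $q$ on $\Delta$, let $\delta^\circ$ minimize $f$ on $\Delta^\circ$, and put $\bar\delta\coloneqq(1-\xi)\delta^*+\xi e/\omega$.
All eigenvalues of $\bar\delta$ are at least $\xi/\omega$, so $\nu\varphi(\bar\delta)\le\nu\omega\ln(\omega/\xi)\le\epsilon/8$.
Moreover, $\norm{a}\le2d\kappa=\epsilon/24$.
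From $f(\delta^\circ)\le f(\bar\delta)$, $\varphi\ge0$, and \eqref{eq:mix}, we obtain
\begin{equation*}
q(\delta^\circ)\le q(\bar\delta)+2\sqrt2\norm{a}+\nu\varphi(\bar\delta)\le\gamma(Q)+\frac{3\epsilon}8.
\end{equation*}

With probability at least $(9/10)(21/32)>1/2$, we have $a\notin Z$ and the solver succeeds.
In this event, $\delta^\circ$ is among the solutions in step~(iii).
Its candidate equals
\begin{equation*}
(1-\xi)\delta^\circ+\xi\,\frac{e+v}{\omega},\qquad v\coloneqq\frac{\omega(1-\xi)}{\xi}(\tilde\delta-\delta^\circ).
\end{equation*}
Since $\norm{v}\le1/2$ and $e\bullet v=0$, the point $(e+v)/\omega$ lies in $\Delta$.
Thus the candidate lies in $\Delta$, and its value is at most $\gamma(Q)+\epsilon/2$ by \eqref{eq:mix}.
\end{proof}

The output is always feasible, so keeping the best of $j$ independent runs reduces the failure probability to at most $2^{-j}$.

\section{Application to copositive programming problems}\label{sec:copp}
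The algorithm of \cite{NPT} allows an error $\alpha\epsilon$ in each subproblem.
For any $\alpha>0$, Theorem~\ref{thm:alg} supplies such a solver over every symmetric cone.
We now show that, in the worst case, neither a better solver nor a different outer algorithm can reduce the order of the exponent.
We rely on the randomized ETH.

\begin{assumption}\label{asm:eth}
There is a constant $c>0$ such that no bounded-error randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$.
\end{assumption}

By the sparsification lemma~\cite{IPZ}, this assumption excludes time $2^{o(n)}$ for formulas of size $n$.
We state the bounds for the following \emph{gap copositivity problem}: given $\bbK$, $Q$, and $\epsilon$ with $\abs{q}\le1$ on $\Delta$ and $\abs{\gamma(Q)}\ge\epsilon$, decide whether $Q\in\COP(\bbK)$.
Solving \eqref{prob:stqp} to accuracy $\epsilon/2$ decides it.
Below, $C$ is the constant in Theorem~\ref{thm:reduction}.

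\begin{theorem}\label{thm:eth}
Under Assumption~\ref{asm:eth}, no bounded-error randomized algorithm solves the gap copositivity problem within any of the following bounds.
\begin{enumerate}[(a)]
\item Time $\beta(\bbK_n)^{o(1)}\ell^{O(1)}$ over $\bbK_1,\bbK_2,\dots$, where this is any sequence of symmetric cones such that $\log\beta(\bbK_n)=\Theta(n)$, $\dim\bbK_n=2^{o(n)}$, and the factors of $\bbK_n$ can be listed in time $2^{o(n)}$.
If the irreducible factors have bounded rank, this holds even for instances with $\epsilon\ge d^{-C}$.
\item Time $2^{o(\rho^2)}\ell^{O(1)}$ over the cones $\calS_+^\rho$.
\item Time $2^{O(\rho^{2-\kappa})}\ell^{O(1)}$ over the cones $\calS_+^\rho$ for a fixed $\kappa>0$, even for instances with $\epsilon\ge d^{-C}$.
\item Time $h(k)\ell^{o(k)}$ over products of $k$ second-order cones for a computable function $h$, even for instances with $\epsilon\ge d^{-C}$.
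\end{enumerate}
\end{theorem}

\begin{proof}
In each case, we use Theorem~\ref{thm:reduction} to decide a formula of large size $n$ in time $2^{o(n)}$.

For (a), we have $N_{\rm I}(\bbK_j)=\Theta(j)$, so we can use $\bbK_j$ with $j=\Theta(n)$.
The reduction takes time $2^{o(n)}$, and both $\ell$ and $\beta(\bbK_j)^{o(1)}$ are $2^{o(n)}$.
If the factors have bounded rank, then $N_{\rm II}(\bbK_j)=\Theta(j)$ as well.
Statement~(b) is the case $\bbK_n=\calS_+^{\lceil\sqrt n\rceil+2}$.

For (c), we have $N_{\rm II}(\calS_+^\rho)=\rho^{2-o(1)}$.
We can therefore take $\rho=n^{1/2+o(1)}$, and then $\rho^{2-\kappa}=o(n)$.

For (d), let $k$ be the largest integer not exceeding $\sqrt n$ such that $h(1),\dots,h(k)$ are computed within $n$ steps and are all at most $n$.
Then $k\to\infty$ as $n\to\infty$.
We take $k$ second-order cones, each of dimension $2^{\lceil C_1n/k\rceil}$.
For a sufficiently large constant $C_1$, their product satisfies $N_{\rm II}(\bbK)\ge n$ for all large $n$.
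The instance has length $\ell=2^{O(n/k)}$, so $h(k)\ell^{o(k)}=2^{o(n)}$.
\end{proof}

To transfer these bounds, suppose that $\abs{q}\le1$ on $\Delta$ and consider the copositive programming problem
\begin{equation}
\min\{-\lambda\mid Q-\lambda\,e\otimes e\in\COP(\bbK),\ \lambda\in[-1,1]\}, \label{prob:copp}
\end{equation}
a bounded version of the problem in \cite[Section~4.3]{NPT}.
Its optimal value is $-\gamma(Q)$, and its constraint violation is $\max_{\delta\in\Delta}(\lambda-q(\delta))=\lambda-\gamma(Q)$.
Both Lipschitz constants equal $1$, and the solution is within distance $1$ of the origin.
By \cite[Theorem~3.4]{NPT}, for a tolerance $\epsilon'>0$, $\lceil(\epsilon')^{-2}\rceil$ iterations give a point with objective error at most $\epsilon'$ and violation at most $(1+\alpha)\epsilon'$.

\begin{proposition}\label{prop:copp}
Fix a rational $\alpha\ge0$ and let $\epsilon'\coloneqq\epsilon/(2+2\alpha)$.
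Under Assumption~\ref{asm:eth}, the lower bounds of Theorem~\ref{thm:eth} hold for every algorithm that solves \eqref{prob:copp} with objective error at most $\epsilon'$ and violation at most $(1+\alpha)\epsilon'$.
\end{proposition}

\begin{proof}
The output satisfies $\gamma(Q)-\epsilon'\le\lambda\le\gamma(Q)+(1+\alpha)\epsilon'$.
If $\abs{\gamma(Q)}\ge\epsilon$, then $\lambda$ and $\gamma(Q)$ have the same sign.
\end{proof}

\begin{remark}
The formulation used in \cite[Section~4.1.1]{NPT} has as many binary variables as the rank of the orthant.
Under Assumption~\ref{asm:eth}, it has no analogue for general symmetric cones, even an approximate one.
Indeed, along a sequence as in Theorem~\ref{thm:eth}(a), suppose that a polynomial-time procedure produced a mixed-binary linear program with $o(\log\beta(\bbK_n))$ binary variables and optimal value within $\epsilon/2$ of $\gamma(Q)$.
Enumerating the binary variables would contradict the theorem.
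Likewise, no recursive copositivity test over $\calS_+^\rho$ can consist of $2^{O(\rho)}$, or even $\rho!$, steps of polynomial cost.
\end{remark}

\begin{remark}
When the factors have bounded rank, the lower bounds require $\epsilon\to0$.
Write a minimizer as a convex combination of points $\delta^{(i)}\in\Delta$, each supported on one factor.
Applying the grid bound of Bomze and de Klerk~\cite[Theorem~3.2]{Bd} to the matrix with entries $\delta^{(i)}\bullet Q(\delta^{(j)})$ gives a point supported on at most $r$ factors with error at most $(\max_\Delta q-\gamma(Q))/r$.
Running Algorithm~\ref{alg:main} on every product of at most $r$ factors attains this error, plus $\epsilon$, in time $d^{O(r)}\ell^{O(1)}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
In this paper, we showed that the subproblem of copositive programming over a symmetric cone $\bbK$ can be solved to any prescribed accuracy in randomized time polynomial in $\beta(\bbK)$ and the input length.
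Under the randomized ETH, the exponent $\log\beta(\bbK)$ is optimal up to a constant factor for the sequences of cones in Theorem~\ref{thm:eth}(a).
A positive semidefinite factor thus costs the square of its rank, and a second-order factor costs the logarithm of its dimension.

We have not optimized the constant $512$, and Algorithm~\ref{alg:main} is intended as a complexity bound rather than as a practical solver.
We leave open whether time $2^{o(\rho^2)}$ is possible over $\calS_+^\rho$ at inverse-polynomial accuracy, where our exponent loses the Behrend factor $2^{O(\sqrt{\log\rho})}$.
We also leave open whether copositivity can be decided exactly and deterministically in time $(\beta(\bbK)\ell)^{O(1)}$.

\end{document}
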